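# The Logic of Comparative Likelihood on Borel Preferential Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

An ordering of states can be lifted to events by counting $A$ as at least as likely as $B$ when the states of $B$ can be matched one-to-one with states of $A$ that are at least as likely. On finite state spaces this is known to yield the logic of imprecise probability. We determine what it yields on standard Borel spaces, with Borel orderings, events, and matchings. In a countable language, the comparisons made by any set of probability measures can be reproduced in this way. Moreover, matching up to sets of arbitrarily small measure coincides with unanimity among the measures that respect the ordering. Exact matching, however, has a strictly weaker logic, even when each state is comparable with boundedly many others. We axiomatize this logic completely, both for all Borel preorders and for those without infinite ascending chains. Probabilistic inferences are certified by linear programs, while Borel preferential inferences turn out to be certified by mixed-integer programs. The completeness proof uses Borel determinacy. For both classes, satisfiability is $\Sigma_3^p$-complete, whereas it is NP-complete for finite structures.

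## Introduction

A judgment $\varphi\succsim\psi$, that *$\varphi$ is at least as likely as $\psi$*, can be explained with numbers or without them. Three explanations are relevant here:

- **Probability:** every measure in a given set assigns $\varphi$ at least the probability of $\psi$ (Ríos Insua 1992; Alon and Lehrer 2014; Alon and Heifetz 2014).
- **Domination:** in a given ordering of states, each $\psi$-state lies weakly below some $\varphi$-state (Lewis 1973; Kratzer 1991; Halpern 1997).
- **Matching:** each $\psi$-state lies weakly below a $\varphi$-state of its own (Holliday and Icard 2013).

Domination conflicts with probability. Harrison-Trainor, Holliday, and Icard (2017) proved that matching does not: on finite structures, its logic is exactly the logic $\mathsf{IP}$ of sets of measures. This suggests that an ordering of states can do all the work of probability in comparative reasoning.

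Much of probability theory, however, concerns spaces such as that of an infinite sequence of coin tosses. Does the agreement extend to them? If arbitrary matchings are allowed, no ordering of states can model even a fair coin tossed infinitely often (Proposition 1). We therefore follow probability theory in requiring everything to be Borel measurable, and we answer the question in that setting.

Part of the agreement survives. Every set of measures is indistinguishable, in our countable language, from a Borel preferential structure (Theorem 1). On every Borel preorder, *approximate* matching is equivalent to unanimity among the measures respecting the preorder (Theorem 2).

Our main result, Theorem 3, identifies the logic of *exact* matching. In probabilistic reasoning, one may combine premises with any nonnegative rational coefficients. We prove that on Borel preorders without infinite ascending chains, the valid inferences are exactly those with *integer* coefficients, except that premises forced to be ties may be used fractionally. For arbitrary Borel preorders there is one further condition, on the order in which premises are used. In both cases, consistency is $\Sigma^p_3$-complete (Theorem 5). The result also gives a complete set of rules for when finitely many Borel matchings of this kind guarantee another (Theorem 4).

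## Preferential Structures

Measurability is known to obstruct matching. Laczkovich (1988) found a 2-regular bipartite graph with no measurable perfect matching. Marks (2016) introduced a determinacy method giving acyclic Borel counterexamples of every degree at least two, and Kun (2021) gave acyclic measure-theoretic ones of every degree at least three. Related cancellation laws fail for equidecomposability types (Truss 1990; Bernshteyn, Bowen, and Weilacher 2026). These results refute particular inferences, and our aim is to decide all of them. The closest completeness theorem is that of Harrison-Trainor and Kulshreshtha (2025), for cardinality comparison without the axiom of choice. In their setting inequalities can still be divided by positive integers, which is what fails here.

We work in ZFC. We freely use the fact that a Borel injection between standard Borel spaces has Borel image and Borel inverse (Kechris 1995, §15.A).

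**Definition 1.** A *Borel preorder* is a standard Borel space $W$ with a reflexive, transitive Borel relation $\succeq$. It is *Noetherian* if there is no infinite sequence $w_0\preceq w_1\preceq\cdots$ of distinct states. It is *bounded* if, for some $d\in\mathbb N$, each state is comparable with at most $d$ states.

Finite preorders are bounded, and bounded preorders are Noetherian.

We will need to count states with multiplicity. A *space over $W$* is a standard Borel space with a Borel map to $W$, through which its points are compared. A map $f$ between such spaces is *inflationary* if $f(x)\succeq x$ for all $x$. We write $B\sqsubseteq A$ if there is a Borel inflationary injection $B\to A$, and $A\approx B$ if there are such injections both ways. Sums are disjoint unions, and $kA$ is the sum of $k$ copies of $A$. The relation $\sqsubseteq$ is a preorder and is preserved by countable sums.

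The next two lemmas adapt standard arguments from cardinal arithmetic and ergodic theory (cf. Tarski 1949; Hopf 1932).

**Lemma 1.** If $B+C\sqsubseteq A+C$, then there are a Borel partition $B=B_0+Y$ and a Borel set $Z\subseteq C$ such that
$$B_0\sqsubseteq A,\qquad Y\sqsubseteq Z,\qquad 2Z\sqsubseteq Z.$$
In particular, $C+Y\sqsubseteq C$. If $C$ has no infinite ascending sequence of distinct points, then $Y=\varnothing$.

*Proof.* Let $f$ be the given injection. Starting from $x\in B$, apply $f$ repeatedly for as long as the result lies in $C$. Since $f$ is injective and takes no value in $B$, these trajectories are disjoint and have no repetitions.

Let $B_0$ consist of the points whose trajectories reach $A$, so $B_0\sqsubseteq A$. Let $Y=B\setminus B_0$ and $Z=\{f^n(y): y\in Y,\ n\geq1\}$. Then $f$ witnesses $Y\sqsubseteq Z$. The maps $f^n(y)\mapsto f^{2n}(y)$ and $f^n(y)\mapsto f^{2n+1}(y)$ witness $2Z\sqsubseteq Z$. Hence $C+Y\sqsubseteq (C\setminus Z)+2Z\sqsubseteq C$. Finally, each $y\in Y$ yields an infinite ascending sequence in $C$. ∎

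**Lemma 2.** Let $g_0,g_1,\dots$ be Borel partial injections of a standard Borel space, and let $P,Q$ be Borel subsets. There are Borel sets $P'\subseteq P$ and $Q'\subseteq Q$ and a Borel bijection $h\colon P\setminus P'\to Q\setminus Q'$ such that each $h(x)$ equals some $g_n(x)$, and no $g_n$ sends a point of $P'$ into $Q'$.

*Proof.* At stage $n$, match each unmatched $x\in P$ with $g_n(x)$, provided that this is an unmatched point of $Q$. Let $P'$ and $Q'$ consist of the points that are never matched. ∎

## Language

Fix a countably infinite set $\mathsf{Prop}$ of variables. The formulas of $\mathcal L$ are
$$\varphi::=p\mid\top\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid(\varphi\succsim\varphi),$$
with $p\in\mathsf{Prop}$ and the usual abbreviations. A formula $\varphi\succsim\psi$ is a *comparison*. Variables and comparisons are *prime*, and a formula without $\succsim$ is *Boolean*.

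## Preferential Semantics

**Definition 2.** A *Borel preferential model* is a triple $\mathcal M=\langle W,\succeq,V\rangle$. Here $W$ is a standard Borel space, $\succeq$ is a Borel preorder on a nonempty Borel set $W_\succeq\subseteq W$, and $V$ assigns a Borel subset of $W$ to each variable. Variables and Boolean connectives are interpreted as usual, and
$$\mathcal M,w\vDash\varphi\succsim\psi\quad\text{iff}\quad[\![\psi]\!]\sqsubseteq[\![\varphi]\!],$$
where $[\![\chi]\!]=\{v\in W_\succeq:\mathcal M,v\vDash\chi\}$.

A comparison is true at all states or at none, so every $[\![\chi]\!]$ is Borel. Dropping all measurability requirements gives the semantics of Harrison-Trainor, Holliday, and Icard (2017), which we call *unrestricted*. The two agree on countable models.

## Probabilistic Semantics

**Definition 3.** A *multi-measure model* consists of a set of states, a valuation, and a nonempty set $\mathcal P$ of finitely additive probability measures on its powerset. A comparison $\varphi\succsim\psi$ is true iff each $\mu\in\mathcal P$ gives the truth set of $\varphi$ at least the measure of the truth set of $\psi$.

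We begin with the reason for requiring measurability. Let $p_0,p_1,\dots$ report the tosses of a fair coin. An *outcome of length $n$* is a conjunction deciding each of $p_0,\dots,p_{n-1}$.

**Proposition 1.** Under the unrestricted semantics, a model satisfying $\alpha\succsim\beta$ for all outcomes $\alpha,\beta$ of equal length also satisfies $p_0\succsim\top$.

*Proof.* For each $n\geq1$, arrange the outcomes of length $n$ in a cycle. Combining witnesses gives an inflationary injection $g_n\colon W_\succeq\to W_\succeq$ taking each outcome into the next. From any state, the iterates of $g_n$ reach at least $2^{n-1}$ distinct $p_0$-states.

The graph formed by all the $g_n$ has countable components, and each state lies below infinitely many $p_0$-states in its component. Choose an enumeration of each component, and send its states in turn to unused $p_0$-states above them. ∎

The Borel semantics has no such limitation.

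**Theorem 1.** For every multi-measure model and state in it, there are a Borel preferential model and a state in it that satisfy the same formulas of $\mathcal L$.

*Proof.* First consider one measure $\mu\in\mathcal P$. Its values on Boolean formulas give a finitely additive probability on the clopen subsets of $\Omega=2^{\mathsf{Prop}}$, which extends to a Borel measure. Give $\Omega^{\mathbb Z}$ the product measure, for which the shift is ergodic. Make $p$ true at $x$ iff $x_0(p)=1$, and let $x\succeq y$ iff $x$ and $y$ lie in the same shift orbit.

Borel injections within orbits preserve measure. So for Boolean $\varphi,\psi$, if $[\![\psi]\!]\sqsubseteq[\![\varphi]\!]$ then $\mu(\psi)\leq\mu(\varphi)$.

Conversely, suppose $\mu(\psi)\leq\mu(\varphi)$. Apply Lemma 2 to $P=[\![\psi]\!]$, $Q=[\![\varphi]\!]$, and the powers of the shift. No orbit meets both $P'$ and $Q'$, so one of them is null by ergodicity. The measure of $P'$ is at most that of $Q'$, so $P'$ is null. Delete the orbits meeting any of these countably many null sets. The remaining structure agrees with $\mu$ on all comparisons between Boolean formulas.

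Now choose countably many measures in $\mathcal P$ that witness the failure of every false comparison. Take the disjoint union of their structures, with no comparabilities between different summands. Add one state outside $W_\succeq$ with the valuation of the given state. The two models agree on comparisons between Boolean formulas. Repeatedly replacing innermost comparisons by $\top$ or $\bot$ shows that the two states agree on all formulas. ∎

We can also start from an ordering and ask which measures go with it. Say that a Borel probability measure $\mu$ *respects* $\succeq$ if $\mu(f(D))\geq\mu(D)$ for every Borel set $D$ and Borel inflationary injection $f\colon D\to W$. On a countable space, this says that $w\succeq v$ implies $\mu(\{w\})\geq\mu(\{v\})$.

**Theorem 2.** For Borel subsets $A,B$ of a Borel preorder, the following are equivalent:

1. $\mu(A)\geq\mu(B)$ for every $\mu$ respecting $\succeq$.
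2. For every $\mu$ respecting $\succeq$ and every $\varepsilon>0$, there is a Borel $B'\subseteq B$ with $\mu(B\setminus B')<\varepsilon$ and $B'\sqsubseteq A$.

On a finite space the uniform measure respects $\succeq$, so (2) just says $B\sqsubseteq A$ (cf. Harrison-Trainor, Holliday, and Icard 2018). Approximate Hall theorems are also known for measure-preserving graphs (Elek and Lippner 2010; Bérczi, Imolay, and Schweitzer 2026).

*Proof.* Clearly (2) implies (1). Assume (1), and fix $\mu$ and $\varepsilon$. Measure subsets of finitely many copies of $W$ by summing over the copies. Then $\sqsubseteq$ still implies the corresponding inequality of measures.

Let $K\subseteq L^1(\mu)$ be the closed convex cone generated by the nonnegative functions and the functions $1_{f(D)}-1_D$, for Borel inflationary injections $f\colon D\to W$. Suppose $1_A-1_B\notin K$. By the Hahn–Banach theorem, some bounded Borel $g$ has nonnegative integral against every member of $K$ and negative integral against $1_A-1_B$. Then $g\mu$, normalized, respects $\succeq$ and violates (1). So $1_A-1_B\in K$.

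Approximate with dyadic coefficients and clear denominators. This gives $k=2^m$ and finitely many injections $f_i\colon D_i\to W$, with repetitions allowed, such that
$$e=\Big(\sum_i(1_{f_i(D_i)}-1_{D_i})-k(1_A-1_B)\Big)^+$$
has integral less than $k\varepsilon$. Let $E$ consist of $e(w)$ copies of each $w$, and let $C=\sum_iD_i$. Then
$$kB+C\ \sqsubseteq\ kB+\sum_if_i(D_i)\ \sqsubseteq\ kA+E+C.$$
Apply Lemma 1. The set $Y$ is null because $C+Y\sqsubseteq C$. The part of $kB$ sent into $E$ has measure less than $k\varepsilon$. Hence some $D\subseteq kB$ has $D\sqsubseteq kA$ and $\mu(D)>k(\mu(B)-\varepsilon)$.

It remains to halve $m$ times with arbitrarily small loss. Suppose $D\subseteq2P$ and $f\colon D\to2Q$ is a Borel inflationary injection. Join two points of $D$ if they are copies of one point of $P$, or if their images are copies of one point of $Q$. This graph is a union of two matchings, so its components are paths and even cycles.

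Every locally finite Borel graph has a Borel maximal independent set (Kechris, Solecki, and Todorcevic 1999, §4). So for any $r$, there is a Borel $M\subseteq D$ that is maximal among sets whose points are more than $2r$ apart. For $0\leq j\leq r$, let $M_j$ consist of the points at distance exactly $j$ from $M$. These sets are disjoint, and each meets every infinite ray. Delete one of measure at most $\mu(D)/(r+1)$.

All components are now finite. Two-color each by the parity of the distance from its least point in a fixed Borel linear order. Each color class projects injectively into $P$ and, through $f$, into $Q$. The heavier class gives $D'\subseteq P$ with $D'\sqsubseteq Q$ and $\mu(D')\geq\frac r{r+1}\cdot\frac{\mu(D)}2$. Taking $r$ large at each of the $m$ steps proves (2). ∎

The error in Theorem 2 cannot be removed.

**Example 1.** For mutually exclusive $\alpha,\beta,\gamma,\delta$, the inference
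$$\alpha\vee\gamma\succsim\beta\vee\delta,\qquad \alpha\vee\delta\succsim\beta\vee\gamma,\qquad\text{therefore}\quad\alpha\succsim\beta$$
is probabilistically valid: add the premises and divide by two. The following version of Laczkovich's construction refutes it.

Let $\sigma,\rho$ be reflections of a circle whose composite is an irrational rotation, and remove the orbits of their fixed points. The remaining points are the $\beta$-states. Above each pair $\{x,\sigma x\}$, place an $\alpha$-state and a $\gamma$-state that are tied. Above each pair $\{x,\rho x\}$, place an $\alpha$-state and a $\delta$-state that are tied. This preorder is bounded.

For the first premise, send each $\delta$-state to its tied $\alpha$-state, and send each pair $\{x,\sigma x\}$ onto the two states above it, using a Borel linear order. The second premise is symmetric.

Suppose a Borel injection witnesses the conclusion, even after discarding a Lebesgue null set of $\beta$-states. Let $D$ consist of those $x$ sent to the $\alpha$-state above $\{x,\sigma x\}$. Up to null sets, $D$ is disjoint from $\sigma D$, and its complement $D^c$ is disjoint from $\rho D^c$. So $D$ has measure $1/2$, and both reflections exchange $D$ and $D^c$ up to null sets. This contradicts the ergodicity of the rotation.

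## Logical Systems $\mathsf{MC}$ and $\mathsf{GMC}$

Let $\mathsf{IP}$ be the set of formulas valid in all multi-measure models, axiomatized by Alon and Heifetz (2014). Harrison-Trainor, Holliday, and Icard (2017) show that $\mathsf{IP}$ is also the logic of finite preferential models, and that its consistency problem is NP-complete. Example 1 shows that we need weaker axioms.

It is convenient to state them with vectors. Let $T$ be a finite set of *atoms*. A *comparison over $T$* is a pair $(a,b)$ of vectors in $\mathbb N^T$, read as saying that the multiset $a$ is at least as likely as the multiset $b$. Vectors are ordered coordinatewise, and $\operatorname{supp}a=\{t:a(t)\neq0\}$.

**Definition 4.** Given premises $(a_1,b_1),\dots,(a_n,b_n)$ and a conclusion $(a,b)$, put $v_i=a_i-b_i$ and $u=a-b$. A *certificate* is a pair of vectors $\lambda,\kappa\in\mathbb Q_{\geq0}^n$ such that:

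- **(C1)** $\sum_i\lambda_iv_i\leq u$;
- **(C2)** $\sum_i\kappa_iv_i\leq0$;
- **(C3)** $\lambda_i$ is an integer whenever $\kappa_i=0$.

The certificate is *grounded* if in addition:

- **(C4)** for each $i$, we have $\lambda_i\geq1$ and $\operatorname{supp}a_i\subseteq\operatorname{supp}(a+b_1+\dots+b_{i-1})$.

A certificate *from a finite family* $\Gamma$ is one whose premises list some members of $\Gamma$, without repetition and in any order.

Condition (C1) alone expresses the generalized finite cancellation axiom of $\mathsf{IP}$. With integer coefficients, it expresses the finite cancellation axiom of Scott (1964), which is strictly weaker (Harrison-Trainor, Holliday, and Icard 2016). Condition (C2) says that the premises with $\kappa_i>0$ are forced to be ties, and (C3) permits fractions for these alone. Condition (C4) says that the larger side of each premise consists of atoms already reached from $a$.

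To apply this to formulas, let $T$ be the set of all truth assignments to their prime subformulas. Identify each formula with its vector of truth values in $\{0,1\}^T$. Including further prime formulas in the assignments does not affect (C1)–(C4).

**Definition 5.** The logic $\mathsf{MC}$ of *mixed cancellation* is the closure under modus ponens of the propositional tautologies and the following axioms:

- **(N)** $\neg(\bot\succsim\top)$;
- **(J1)** $(\varphi\succsim\psi)\to\big(\bot\succsim\neg(\varphi\succsim\psi)\big)$;
- **(J2)** $\neg(\varphi\succsim\psi)\to\big(\bot\succsim(\varphi\succsim\psi)\big)$;
- **(MC)** $\big((\varphi_1\succsim\psi_1)\wedge\dots\wedge(\varphi_n\succsim\psi_n)\big)\to(\varphi\succsim\psi)$, for $n\geq0$, whenever this inference has a certificate.

The logic $\mathsf{GMC}$ of *grounded mixed cancellation* is defined likewise, with grounded certificates.

## Main Result

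**Theorem 3.**

1. $\mathsf{GMC}$ is sound and complete with respect to all Borel preferential models.
2. $\mathsf{MC}$ is sound and complete with respect to Noetherian Borel preferential models. It is already complete with respect to the bounded ones.

Consequently $\mathsf{GMC}\subsetneq\mathsf{MC}\subsetneq\mathsf{IP}$. The second inclusion is strict by Example 1. The first is strict because $(p\succsim\top)\to(\bot\succsim\neg p)$ is an instance of (MC) that fails on a suitable infinite set of tied states.

We will derive Theorem 3 from a statement about multisets. A *structure over $T$* is a Borel preorder $W$, possibly empty, with a Borel map $\tau\colon W\to T$. Each $a\in\mathbb N^T$ determines the space
$$W(a)=\{(w,j)\in W\times\mathbb N: j<a(\tau(w))\},$$
and $W(a+b)$ is isomorphic to $W(a)+W(b)$. We write $b\sqsubseteq a$ for $W(b)\sqsubseteq W(a)$, and then say that $(a,b)$ *holds*.

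**Theorem 4.** Let $\Gamma$ be a finite family of comparisons over a finite set $T$, and let $(a,b)$ be another.

1. $(a,b)$ holds in every structure in which $\Gamma$ holds iff it has a grounded certificate from $\Gamma$.
2. $(a,b)$ holds in every Noetherian structure in which $\Gamma$ holds iff it has a certificate from $\Gamma$. The same is true with "bounded" in place of "Noetherian."

Even the case of two atoms has a consequence for Borel graphs. In a bipartite graph with sides $A,B$, a *$k$-fold matching* assigns natural numbers to the edges, with total exactly $k$ at each vertex of $B$ and at most $k$ at each vertex of $A$.

**Corollary 1.** Let $H$ be a nonempty set of positive integers closed under addition. There is a locally finite Borel bipartite graph that has a Borel $k$-fold matching, for $k\geq1$, exactly when $k\in H$.

*Proof.* The semigroup $H$ has finitely many generators $k_i$. Use two atoms and the premises $((k_i,0),(0,k_i))$. Condition (C2) forces $\kappa=0$, so $((k,0),(0,k))$ has a certificate iff $k\in H$. Take the disjoint union of bounded countermodels, one for each $k\notin H$. Let $A$ and $B$ consist of the states of the first and second atom, and join each state of $B$ to the states of $A$ above it. A Borel $k$-fold matching exists iff $kB\sqsubseteq kA$. ∎

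The next two sections prove the two directions of Theorems 3 and 4.

## Soundness of $\mathsf{MC}$ and $\mathsf{GMC}$

The main difficulty is to show that ties can be divided. The analogous law for surjective cardinals is due to Truss (1984); see also Jin and Shen (2024). We give a direct proof for inflationary injections, using absorption arguments in the style of Tarski (1949).

Write $B\sqsubseteq_XA$ for $B+X\sqsubseteq A+X$. This is a preorder, and we write $\approx_X$ for the associated equivalence.

**Lemma 3.**

1. If $B+NA\sqsubseteq A+NA$ for some $N\in\mathbb N$, then $B\sqsubseteq A$.
2. If $B_n\sqsubseteq_XA_n$ for all $n\in\mathbb N$, then $\sum_nB_n\sqsubseteq_X\sum_nA_n$.

*Proof.* For (1), let $N\geq1$ and apply Lemma 1 to $(B+(N-1)A)+A\sqsubseteq NA+A$. This gives a space $Y$ with $B+(N-1)A\sqsubseteq NA+Y$ and $A+Y\sqsubseteq A$. Hence $B+(N-1)A\sqsubseteq NA$, and we conclude by induction.

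For (2), Lemma 1 gives partitions $B_n=B_n'+Y_n$ and sets $Z_n\subseteq X$ with $B_n'\sqsubseteq A_n$, $Y_n\sqsubseteq Z_n$, and $2Z_n\sqsubseteq Z_n$. Let $Z=\bigcup_nZ_n$, and let $Z_1',Z_2',\dots$ list each $Z_n$ twice.

For each $j$ we have $Z+Z_j'\sqsubseteq Z$. So there are Borel inflationary injections $g_j\colon Z\to Z$ and $h_j\colon Z_j'\to Z$ with disjoint ranges. The maps $g_1\circ\dots\circ g_{j-1}\circ h_j$ then have pairwise disjoint ranges, so $2\sum_nZ_n\sqsubseteq Z$.

Both $Z$ and $\sum_nY_n$ are $\sqsubseteq\sum_nZ_n$. Hence $Z+\sum_nY_n\sqsubseteq Z$, and so $X+\sum_nY_n\sqsubseteq X$. Adding $\sum_nB_n'\sqsubseteq\sum_nA_n$ gives the result. ∎

**Lemma 4.** Suppose $kP+R\approx kQ$ with $k\geq1$, and let $X=kP+R+kQ$. Then $P+2X\sqsubseteq Q+2X$.

*Proof.* The two witnesses combine into a Borel inflationary injection $g\colon X\to X$ with $g(kP)\subseteq kQ$. Let $s\colon X\to X$ cyclically permute the copies of $P$ and the copies of $Q$, and fix $R$. For $f\in\{g,s\}$ and Borel $D\subseteq X$, we have $D\sqsubseteq f(D)$, and also
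$$f(D)+X=f(D)+(X\setminus D)+D\ \sqsubseteq\ f(D)+(X\setminus f(D))+D=X+D.$$
Thus $D\approx_Xf(D)$.

Call two points *connected* if some word in $s,g,g^{-1}$ takes one to the other. This is an equivalence relation. Suppose a Borel injection $F\colon D\to X$ takes each point to a connected point. Split $D$ into countably many Borel pieces, on each of which $F$ is given by one word. Lemma 3(2) then gives
$$D\approx_XF(D).\tag{1}$$

Identify $P$ and $Q$ with their first copies in $X$. Apply Lemma 2 to all words, obtaining $h\colon P\setminus P'\to Q\setminus Q'$. By (1), $P\setminus P'\sqsubseteq_XQ$.

Let $U$ be the Borel set of points connected to a point of $P'$, and let $D=U\cap kP$. The set $U$ misses every copy of $Q'$. We may therefore define $F\colon D\to D$ by applying $g$ and then applying $h^{-1}$ in the appropriate copy. This injection takes points to connected points, and its range misses $P'\subseteq D$. By (1),
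$$D+P'\approx_XF(D)+P'\sqsubseteq D.$$
Adding $X\setminus D$ gives $2X+P'\sqsubseteq2X$. Therefore $P+2X\sqsubseteq(P\setminus P')+2X\sqsubseteq Q+2X$. ∎

**Lemma 5.** Suppose that $(a,b)$ has a certificate from premises that hold in a structure. Then $b+c\sqsubseteq a+c$ for some $c\in\mathbb N^T$ supported in the union of the supports of $a$, $b$, the $a_i$, and the $b_i$.

*Proof.* Let $J=\{i:\kappa_i>0\}$. Choose $k\geq1$ with $k\lambda$ integral. Rescale $\kappa$ so that it is integral and $\kappa_i\geq k\lambda_i$ on $J$. Define the following members of $\mathbb N^T$:
$$p=b+\sum_{i\notin J}\lambda_ia_i,\qquad q=a+\sum_{i\notin J}\lambda_ib_i,\qquad r=k\Big(u-\sum_i\lambda_iv_i\Big),$$
$$z=\sum_{i\in J}\kappa_ib_i,\qquad z'=\sum_{i\in J}\big(k\lambda_ia_i+(\kappa_i-k\lambda_i)b_i\big).$$
Expanding gives $kp+r+z'=kq+z$. The premises and (C2) give
$$z\sqsubseteq z'\sqsubseteq\sum_{i\in J}\kappa_ia_i\leq z.$$
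So $z\approx z'$, and hence $k(p+z)+r\approx k(q+z)$.

Put $x=k(p+z)+r+k(q+z)$. By Lemma 4, $p+z+2x\sqsubseteq q+z+2x$. Since $q\sqsubseteq a+\sum_{i\notin J}\lambda_ia_i$, we may take $c=\sum_{i\notin J}\lambda_ia_i+z+2x$. ∎

*Proof of soundness in Theorems 3 and 4.* In a Noetherian structure, $W(c)$ has no infinite ascending sequence of distinct points. So Lemmas 5 and 1 give $b\sqsubseteq a$.

Now suppose that the structure is arbitrary and the certificate is grounded. By Lemma 3(1), for all $x,y,c\in\mathbb N^T$,
$$y+c\sqsubseteq x+c\ \text{ and }\ \operatorname{supp}c\subseteq\operatorname{supp}x\quad\text{imply}\quad y\sqsubseteq x,\tag{2}$$
since we can add $Nx-c$ to both sides for large $N$.

Put $x_i=a+b_1+\dots+b_i$ and $y_i=b+a_1+\dots+a_i$. Subtracting $1$ from each $\lambda_i$ gives a certificate for $(x_n,y_n)$. All the vectors involved are supported in $\operatorname{supp}x_n$, by (C4) and because (C1) gives $b\leq a+\sum_i\lambda_ib_i$. So Lemma 5 and (2) yield $y_n\sqsubseteq x_n$.

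If $y_i\sqsubseteq x_i$ with $i\geq1$, then
$$y_{i-1}+a_i\sqsubseteq x_{i-1}+b_i\sqsubseteq x_{i-1}+a_i.$$
By (C4) and (2), $y_{i-1}\sqsubseteq x_{i-1}$. Descending to $i=0$ gives $b\sqsubseteq a$.

For (MC), apply this to $W_\succeq$, letting $\tau(w)$ be the assignment to prime formulas realized at $w$. Axiom (N) holds because $W_\succeq\neq\varnothing$. Axioms (J1) and (J2) hold because comparisons have the same truth value at all states. ∎

## Completeness of $\mathsf{MC}$ and $\mathsf{GMC}$

We will build structures in which a Borel witness for the conclusion contains a certificate. The witness gives an integer flow on a network whose edges are colored by premises. A determinacy argument then replaces this flow by a single number for each color.

**Definition 6.** A *signature* consists of finitely many *types* and finitely many *colors*. Each type has its own countable set of *ports*. Each port has a color and is either an *in-port* or an *out-port*. Every color must occur on some in-port and on some out-port.

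A *network* is a set of nodes, each having a type and a copy of that type's ports, with a color-preserving bijection from the out-ports of nodes to the in-ports of nodes. A paired out-port and in-port form an *edge*, directed from the former (its *tail*) to the latter (its *head*). The network is *Borel* if its nodes form a standard Borel space and the types and pairing are Borel.

The next lemma uses the method of Marks (2016), in which winning strategies for different branches of a tree are played against one another; see also Brandt et al. (2021). We rely on Martin's (1975) theorem: an infinite two-player game of perfect information, on any set of moves, is determined if its payoff is Borel in the product of the discrete topologies (Kechris 1995, Theorem 20.5).

Write $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$, with $0\cdot\infty=0$.

**Lemma 6.** Every signature has a Borel network with the following property. For each Borel function $F$ from edges to $\overline{\mathbb N}$, there are values $\lambda_i\in\overline{\mathbb N}$, one for each color, such that for every type $\sigma$ and $K\in\mathbb N$, some node of type $\sigma$ has

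- $F(e)\geq\min(\lambda_i,K)$ on each incoming edge $e$ of each color $i$, and
- $F(e)\leq\lambda_i$ on each outgoing edge $e$ of each color $i$.

*Proof.* **The network.** A *tree* is a network whose underlying undirected multigraph is connected and acyclic. The nodes of our network are the rooted trees, up to isomorphism, and the type of a node is the type of its root.

Code a rooted tree by the type of its root and the set of finite sequences of ports passed by nonbacktracking walks from the root. The codes form a standard Borel space.

If port $p$ at the root of $x$ is paired with port $q$ at a neighbor, let $x'$ be the same tree rooted at that neighbor. Pair port $p$ of $x$ with port $q$ of $x'$. This operation is Borel and is its own inverse, so it defines a Borel network. A tree with a distinguished edge determines an edge of this network.

**The games.** Let $p$ be an out-port and $q$ an in-port of the same color, and let $k\in\mathbb N$. The game $G(p,q,k)$ begins with two nodes joined by an edge from $p$ to $q$. In each round, the player Tail attaches a new node, through a compatible port of Tail's choice, to every currently unpaired port on the tail side. The player Head then does the same on the head side. A move may be empty, and a legal move always exists.

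After infinitely many rounds, the players have built a tree with a distinguished edge, and hence an edge $e$ of our network. Tail wins iff $F(e)\geq k$. The code of the tree depends continuously on the play, so the game is Borel and therefore determined.

Let $\operatorname{val}(p,q)\in\overline{\mathbb N}$ be the supremum of those $k$ for which Tail has a winning strategy. For each finite $K$, Tail can force $F(e)\geq\min(\operatorname{val}(p,q),K)$. By determinacy, Head can force $F(e)\leq\operatorname{val}(p,q)$. Define
$$\lambda_i=\min_q\,\sup_p\,\operatorname{val}(p,q),$$
where $q$ ranges over the in-ports and $p$ over the out-ports of color $i$. Then:

- For every in-port $q$ of color $i$ and every $K$, there is a $p$ for which Tail can force $F(e)\geq\min(\lambda_i,K)$.
- For every out-port $p$ of color $i$, there is a $q$ for which Head can force $F(e)\leq\lambda_i$. Any $q$ attaining the minimum will do.

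**Combining strategies.** Fix $\sigma$ and $K$, and start with a root of type $\sigma$. At each of its ports, attach a neighbor through the port just described. Entrust the branch beyond that neighbor to the corresponding strategy. That strategy treats the construction of the rest of the tree as its opponent's play.

Suppose the tree has been built to distance $m\geq1$ from the root. In the game for any branch, the opponent's first $m$ moves concern only nodes within distance $m$ of the root, so they are known. The strategy can therefore make its $m$th move, which builds its branch to distance $m+1$. Doing this in all branches continues the construction.

For each edge at the root, the resulting tree is an outcome of the chosen strategy. This rooted tree is the required node. ∎

A *weighted signature* also assigns to each type a *weight* $c\in\overline{\mathbb N}^T$. It determines a structure over $T$ as follows. Take the network of Lemma 6, and place $c(t)$ states of atom $t$ at each node of weight $c$, with $\infty$ meaning countably many. Let $w'\succeq w$ iff there is a directed path, possibly empty, from the node of $w$ to that of $w'$. This preorder is Borel, since paths from a node are specified by finite sequences of ports. A node of weight $c$ carries $c\cdot a$ points of $W(a)$.

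**Lemma 7.** In the structure determined by a weighted signature:

1. Suppose that some set of colors supports no infinite directed walk, and that every type, of weight $c$, satisfies
$$c\cdot b+\#\{\text{in-ports of these colors}\}\leq c\cdot a+\#\{\text{out-ports of these colors}\}.$$
Then $(a,b)$ holds.
2. If $(a,b)$ holds, then there are values $\lambda_i\in\overline{\mathbb N}$ such that every type, of weight $c$, satisfies
$$c\cdot b+\sum_{\text{in-ports }q}\lambda_{\operatorname{color}(q)}\ \leq\ c\cdot a+\sum_{\text{out-ports }p}\lambda_{\operatorname{color}(p)}.\tag{3}$$

*Proof.* For (1), use only ports of the given colors. For each type, fix an injection from its $b$-points and in-ports to its $a$-points and out-ports. Starting at a point of $W(b)$, apply these injections, crossing an edge whenever an out-port is reached. The walk is finite, so it ends in $W(a)$. Each step is injective, so we obtain a Borel inflationary injection.

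For (2), let $f$ be a witness. For each $z\in W(b)$, take the first sequence of ports, in a fixed enumeration, that gives a directed path from the node of $z$ to that of $f(z)$. Let $F(e)$ be the total number of traversals of $e$ by these paths. The points whose paths might traverse $e$ can be enumerated in a Borel way by walking backward from $e$, so $F$ is Borel.

At each node, the paths that start there together with the arrivals are as numerous as the paths that end there together with the departures. Exactly $c\cdot b$ paths start there, and at most $c\cdot a$ end there. Thus
$$c\cdot b+\sum_{e\text{ incoming}}F(e)\leq c\cdot a+\sum_{e\text{ outgoing}}F(e).$$
Apply this at the nodes given by Lemma 6, and let $K\to\infty$. ∎

Now fix $\Gamma=\{(a_i,b_i):i\in I\}$ and $(a,b)$. For each $J\subseteq I$, choose a finite set $C_J\subseteq\mathbb N^T$ generating the rational cone
$$\{c\geq0: c\cdot v_i\geq0\text{ for all }i\in J\}.$$
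By Farkas' lemma (Schrijver 1986, Chapter 7), for any $w\in\mathbb Z^T$,
$$\sum_{i\in J}\nu_iv_i\leq w\text{ for some }\nu\in\mathbb Q_{\geq0}^J\quad\text{iff}\quad c\cdot w\geq0\text{ for all }c\in C_J.\tag{4}$$

**Lemma 8.** Let $J\subseteq G\subseteq I$, and let $\lambda_i\in\mathbb N$ for $i\in G\setminus J$. Suppose that each $c\in C_J$ satisfies
$$c\cdot v_i=0\ \text{ for all }i\in J,\qquad\sum_{i\in G\setminus J}\lambda_i\,c\cdot v_i\leq c\cdot u.$$
Then these values extend to a certificate from the premises in $G$, with $\lambda_i\geq1$ on $J$.

*Proof.* Apply (4) to $w=-\sum_{i\in J}v_i$, obtaining $\nu$. Put $\kappa_i=\nu_i+1$ on $J$ and $\kappa_i=0$ elsewhere. Apply (4) again to $w=u-\sum_{i\in G\setminus J}\lambda_iv_i$, obtaining $\nu'$. Put $\lambda_i=\nu_i'+\kappa_i$ on $J$. ∎

We treat the bounded case first. As usual, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

**Lemma 9.** If $(a,b)$ has no certificate from $\Gamma$, then it fails in some bounded structure in which $\Gamma$ holds.

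*Proof.* Let $J$ consist of those $i$ for which some solution $\kappa\in\mathbb Q^I_{\geq0}$ of (C2) has $\kappa_i>0$. By adding solutions, we find one that is positive exactly on $J$. Taking its inner product with $c\in C_J$ shows that $c\cdot v_i=0$ for all $i\in J$.

Let $h$ be the sum of the members of $C_I$. In the same way, $h\cdot v_i=0$ for $i\in J$. For $i\notin J$ we have $h\cdot v_i\geq1$. Otherwise every $c\in C_I$ would have $c\cdot v_i=0$, and (4), applied to $I$ and $w=-v_i$, would put $i$ in $J$.

Let $L=(h\cdot u)^++1$. The colors are the pairs $(i,\ell)$ with $i\notin J$ and $0\leq\ell\leq L$. The types are as follows.

- For each $c\in C_J$ and $\ell<L$, a *test* of weight $c$. For each $i\notin J$, it has $(c\cdot v_i)^+$ in-ports of color $(i,\ell)$ and $(c\cdot v_i)^-$ out-ports of color $(i,\ell+1)$.
- For each $i\notin J$ and $\ell<L$, a *relay* of weight $0$. It has one in-port of color $(i,\ell)$ and one out-port of color $(i,\ell+1)$.
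- A *source* of weight $0$, with one out-port of each color $(i,0)$.
- A *sink* of weight $h$, with $h\cdot v_i$ in-ports of each color $(i,L)$.

Each color occurs on both kinds of port. The index $\ell$ increases along directed walks, and all weights and port sets are finite, so the structure is bounded. Each premise $i$ holds by Lemma 7(1), using the colors $(i,\ell)$ if $i\notin J$ and no colors if $i\in J$.

Suppose $(a,b)$ holds, and take values $\lambda_{i,\ell}$ satisfying (3). The sink and the relays give
$$\sum_{i\notin J}\lambda_{i,L}\leq h\cdot u<L,\qquad\lambda_{i,\ell}\leq\lambda_{i,\ell+1}.$$
So the $L+1$ sums $\sum_i\lambda_{i,\ell}$ are nondecreasing and lie in $\{0,\dots,L-1\}$. Two consecutive sums must agree. Hence there is an $\ell<L$ with $\lambda_{i,\ell}=\lambda_{i,\ell+1}$ for all $i\notin J$.

Call these integers $\lambda_i$. For the tests at level $\ell$, inequality (3) says that $\sum_{i\notin J}\lambda_i\,c\cdot v_i\leq c\cdot u$ for all $c\in C_J$. Lemma 8, with $G=I$, now gives a certificate, contrary to assumption. ∎

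**Lemma 10.** If $(a,b)$ has no grounded certificate from $\Gamma$, then it fails in some structure in which $\Gamma$ holds.

*Proof.* We use induction on the number of premises. Suppose first that some premise has the form $(0,b_1)$. Remove it, and restrict all other vectors to $T'=T\setminus\operatorname{supp}b_1$. A grounded certificate for the restricted problem would give one for the original: put $(0,b_1)$ first, with sufficiently large coefficients $\lambda_1$ and $\kappa_1$. So by induction the restricted problem has a countermodel. Viewed as a structure over $T$, it is a countermodel for the original problem.

We may thus assume that every $a_i\neq0$. The colors are the members of $I$, and the types are as follows.

- For each $c\in\bigcup_JC_J$ and $S\subseteq T$, a *test* whose weight is $c$ on $S$ and $\infty$ outside $S$. Its ports of color $i$ are:
  - none, if $\operatorname{supp}a_i\not\subseteq S$;
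  - infinitely many out-ports, if $\operatorname{supp}a_i\subseteq S$ and $\operatorname{supp}b_i\not\subseteq S$;
  - $(c\cdot v_i)^+$ in-ports and $(c\cdot v_i)^-$ out-ports, if both supports lie in $S$.
- A *source* of weight $0$, with one out-port of each color.
- A *sink* of constant weight $\infty$, with one in-port of each color.

No type has both an in-port and an out-port of the same color. Each premise $i$ therefore holds by Lemma 7(1), using the color $i$. At the sink, this uses $a_i\neq0$.

Suppose $(a,b)$ holds, and take values $\lambda_i\in\overline{\mathbb N}$ satisfying (3). Let $S$ be the least set containing $\operatorname{supp}a$ such that
$$\lambda_i>0\ \text{ and }\ \operatorname{supp}a_i\subseteq S\quad\text{imply}\quad\operatorname{supp}b_i\subseteq S.$$
Put $G=\{i:\lambda_i>0,\ \operatorname{supp}a_i\subseteq S\}$ and $J=\{i\in G:\lambda_i=\infty\}$. Generating $S$ one premise at a time lists $G$ in an order satisfying the support condition of (C4).

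For $c\in C_J$, consider the test given by $c$ and $S$. Any of its ports whose color $i$ is outside $G$ has $\lambda_i=0$. Its weight is at least $c$ and agrees with $c$ on $\operatorname{supp}a$. So (3) implies
$$c\cdot b+\sum_{i\in G}\lambda_i(c\cdot v_i)^+\ \leq\ c\cdot a+\sum_{i\in G}\lambda_i(c\cdot v_i)^-.$$
The right side is finite, since $c\cdot v_i\geq0$ on $J$. Hence so is the left side, which forces $c\cdot v_i=0$ on $J$. Rearranging gives $\sum_{i\in G\setminus J}\lambda_i\,c\cdot v_i\leq c\cdot u$.

Lemma 8 now gives a certificate from $G$ with all coefficients $\lambda_i\geq1$. It is grounded, contrary to assumption. ∎

This completes the proof of Theorem 4. To finish Theorem 3, fix a formula $\theta$, and let $T$ be the set of truth assignments to its prime subformulas. For $t\in T$, define two families of comparisons:

- $\Gamma(t)$ contains $\chi$ and $\bot\succsim\neg\chi$ for each comparison $\chi$ that $t$ makes true, and $\bot\succsim\chi$ for each comparison $\chi$ that $t$ makes false.
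- $\Delta(t)$ contains $\bot\succsim\top$ and the comparisons that $t$ makes false.

**Lemma 11.** The following are equivalent:

1. $\theta$ is consistent in $\mathsf{MC}$.
2. Some $t\in T$ makes $\theta$ true, and no member of $\Delta(t)$ has a certificate from $\Gamma(t)$.
3. $\theta$ is satisfiable in a bounded Borel preferential model.

The same holds for $\mathsf{GMC}$, grounded certificates, and arbitrary Borel preferential models.

*Proof.* Assume (1). Then some $t$ makes $\theta$ true and is described by a consistent conjunction of literals. By (N), (J1), and (J2), this conjunction proves each member of $\Gamma(t)$ and refutes each member of $\Delta(t)$. Axiom (MC) therefore gives (2).

Assume (2). For each member of $\Delta(t)$, take a countermodel from Lemma 9 (respectively, Lemma 10). Let $W_\succeq$ be the disjoint union of these finitely many structures. A comparison holds in the union iff it holds in every summand. So all of $\Gamma(t)$ holds and all of $\Delta(t)$ fails. In particular, $W_\succeq\neq\varnothing$.

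Add a state $w_0$ outside $W_\succeq$ with $\tau(w_0)=t$, and interpret the variables of $\theta$ according to $\tau$. Since $\Gamma(t)$ holds, every $\tau(w)$ agrees with $t$ on comparisons.

By induction, a subformula of $\theta$ is true at $w$ iff $\tau(w)$ makes it true. For a comparison $\varphi\succsim\psi$, the inductive hypothesis shows that it is true iff the corresponding comparison over $T$ holds. That happens iff $t$ makes it true. Thus $\theta$ is true at $w_0$, proving (3).

Finally, (3) implies (1) by soundness. ∎

## Complexity of $\mathsf{MC}$ and $\mathsf{GMC}$

Neither logic is complete with respect to finite preferential models, since these validate $\mathsf{IP}$. Nevertheless, both are decidable.

**Theorem 5.** For each of $\mathsf{MC}$ and $\mathsf{GMC}$, deciding whether a formula is consistent is $\Sigma_3^p$-complete.

*Proof.* **Upper bound.** We first show that if an inference between formulas, with $n$ premises, has a certificate, then it has one of bit size polynomial in $n$.

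Let $J$ be the support of $\kappa$. Replace $\kappa$ by a vertex of the polyhedron given by (C2), $\kappa_i\geq1$ on $J$, and $\kappa_i=0$ off $J$. All coefficients lie in $\{0,\pm1\}$. By Cramer's rule, this vertex has polynomial size, however many atoms there are.

The vector $\lambda$ lies in the polyhedron given by (C1) and $\lambda\geq0$, or $\lambda\geq1$ in the grounded case. Its vertices have entries at most $n!$, and its recession cone is generated by integer vectors with entries at most $n!$. Write $\lambda$ as a convex combination of vertices plus a nonnegative combination of at most $n$ of these generators. Discarding the integer parts of the latter coefficients preserves (C3) and leaves entries at most $(n+1)!$. Now fix the integer coordinates outside $J$, and replace the others by a vertex of the resulting slice. This gives polynomial size.

Given a list of premises and such a pair $\lambda,\kappa$, conditions (C1)–(C4) can be checked at any one atom in polynomial time. Having a certificate, or a grounded one, is therefore a $\Sigma_2^p$ property. So condition (2) of Lemma 11 is in $\Sigma_3^p$.

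**Lower bound.** Deciding the truth of $\exists\bar x\,\forall\bar y\,\exists\bar z\,\alpha$, for Boolean $\alpha$, is $\Sigma_3^p$-complete (Wrathall 1976). Let $\bar y=y_1,\dots,y_m$. Choose mutually exclusive, individually satisfiable Boolean formulas $s_0,s_1,\dots,s_m,s_1',\dots,s_m'$ in fresh variables, and put $\gamma=s_0\wedge\alpha$. Consider the premises
$$s_j\succsim s_j'\vee(\gamma\wedge\neg y_j),\qquad s_j\succsim s_j'\vee(\gamma\wedge y_j)\qquad(1\leq j\leq m)$$
and the conclusion
$$s_1\vee\dots\vee s_m\ \succsim\ s_1'\vee\dots\vee s_m'\vee\gamma.$$
Let $\theta$ be the conjunction of the premises, the negated conclusion, and the formulas $(\bot\succsim x_i)\vee(\bot\succsim\neg x_i)$.

The last conjuncts say that $\bar x$ has a constant value $\xi$ on $W_\succeq$. By Theorems 3 and 4, $\theta$ is consistent iff for some $\xi$ the inference has no certificate (for $\mathsf{GMC}$, no grounded certificate) over the set of assignments extending $\xi$.

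Fix $\xi$. Let $\lambda_j,\lambda_j'$ be the coefficients of the $j$th pair of premises, with unused premises given coefficient $0$. At the $s_j$-atoms, (C2) forces $\kappa=0$, so all coefficients are integers. At the $s_j$-atoms and $s_j'$-atoms, (C1) says that $\lambda_j+\lambda_j'=1$. Thus $\lambda_j=\eta_j$ and $\lambda'_j=1-\eta_j$ for some $\eta\in\{0,1\}^m$.

At a $\gamma$-atom, (C1) says
$$\sum_{y_j\text{ false}}\eta_j+\sum_{y_j\text{ true}}(1-\eta_j)\geq1,$$
that is, $\bar y\neq\eta$. The other atoms impose no conditions. So a certificate exists iff some $\eta$ makes $\alpha(\xi,\eta,\bar z)$ false for every $\bar z$. When one exists, its $m$ premises with coefficient $1$ form a grounded certificate, because each $s_j$ implies the left side of the conclusion.

Hence, in either logic, $\theta$ is consistent iff $\exists\bar x\,\forall\bar y\,\exists\bar z\,\alpha$. ∎

## Discussion

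Orderings of states can reproduce the comparisons of any set of measures in a countable language, and approximate matching agrees with probability on every Borel preorder. What is lost in passing from finite to Borel structures is the guarantee that probabilistically valid inferences preserve exact matchings. On finite structures, a fractional matching can always be rounded to an exact one. Theorem 4 shows that on Noetherian Borel structures, the only division that remains valid in general is the division of ties.

This bears on the use of preferential structures as a semantics for "at least as likely as." Someone who accepts the inference in Example 1, and who wants to allow all Borel state spaces and orderings, cannot take exact Borel matching as the truth condition. Theorem 2 offers approximate matching instead, although its definition refers to measures.

One intermediate semantics remains open. We could fix a measure respecting the preorder and require matchings only almost everywhere. Example 1 still fails under that reading, but the nodes produced by Lemma 6 may form a null set, so our completeness proof does not apply. We do not know its logic.
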